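\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\os}{\overline{s}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}

\title{\LARGE\bf A Precomputation Approach to Secure State Reconstruction in $s+1$ Iterations for Smooth Flat Systems on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
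We study state reconstruction for a $2\os$-sparse flat system with $p$ sensors, an unknown number $s\le\os$ of which are attacked. The Satisfiability Modulo Theory algorithm of Shoukry et al.\ comes with a bound of $\binom{p}{p-2\os+1}$ iterations. For smooth systems operating in a compact region, we reduce this bound to $s+1$ by means of a table computed once from the model. Each iteration evaluates one flat map, simulates the model once, and performs polynomially many further operations. Without noise, the state and the attacked sensors are found exactly, however large or small the attack. The table has $(p\tau L)^{O(d)}$ bits, where $\tau$ is the window length, $L$ is a regularity constant, and $d$ is the dimension of the initial state and inputs of a window. It is thus exponential in $d$, with an exponent independent of $p$ and $\os$. For deterministic algorithms that access the model only through evaluations and a table, we prove that $s+1$ evaluations of flat maps are necessary in the worst case, and that on some systems polynomial online time requires $(p\tau L)^{\Omega(d)}$ bits.
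\end{abstract}

\section{Introduction}

An adversary who controls some sensors of a feedback system can mislead its controller, as shown by Stuxnet~\cite{Langner} and by false data injection in power grids~\cite{Liu}. \emph{Secure state reconstruction} uses the model of the plant to recover the state when up to $\os$ of its $p$ sensors report arbitrary values. For linear systems, this is possible exactly when the system stays observable after any $2\os$ sensors are removed~\cite{Fawzi,ShoukryTabuada}. Finding the attacked sensors is NP-hard in general, although polynomial algorithms exist under stronger forms of observability~\cite{Mao}.

Shoukry, Nuzzo, Bezzo, Sangiovanni-Vincentelli, Seshia and Tabuada~\cite{Source} extended the theory to differentially flat systems. Their algorithm follows the Satisfiability Modulo Theory (SMT) paradigm. It guesses the attacked sensors and checks the remaining ones for consistency. After each failure it learns a \emph{certificate}, namely a set of $p-2\os+1$ sensors of which at least one is attacked. Their main algorithmic theorem~\cite[Theorem~IV.4]{Source} bounds the number of iterations by $\binom{p}{p-2\os+1}$. They also point out that a certificate consisting of a single sensor would reveal one attacked sensor per iteration.

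Later methods for general nonlinear systems remain combinatorial. The observers of~\cite{Kim19,Chong} examine at least $\binom{p}{\os}$ sets of sensors in the worst case. Kim, Lee, Sandberg and Johansson~\cite{Kim23} assume a compact state set and Lipschitz left inverses, and lower the count to $\sum_j\binom{|P_j|}{\os}$ when the measurements split into local groups $P_j$. For linear systems, the search has been shortened by set covers~\cite{LuYang} and by graph search~\cite{Luo}. One can also discard $2\os$ sensors at random until the others are attack-free, as in information-set decoding~\cite{Prange}. Against $\os$ attacks this takes $\binom{p}{\os}/\binom{2\os}{\os}\ge(p/2\os)^{\os}$ trials on average.

In this paper we show that, for smooth flat systems on compact sets, single-sensor certificates can always be generated in polynomial time after the model has been preprocessed. The algorithm then stops after at most $s+1$ iterations, where $s$ is the actual number of attacked sensors (Theorem~\ref{th:main}). We require no sensor redundancy beyond that of~\cite{Source}, and no decomposition or algebraic structure. The price is a table whose size is exponential in the dimension of the plant. For a fixed dimension, window length and regularity constant, this size is polynomial in $p$, uniformly in $\os$. To our knowledge, no earlier method achieves polynomial online time for this class of systems. We also prove that, in a black-box model, the number of iterations is optimal and the size of the table is optimal up to a constant factor in the exponent. Our constant is very large, so these are statements about complexity and not a practical design.

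Moving work offline is familiar from explicit predictive control~\cite{Bemporad} and from decoding with preprocessing~\cite{BruckNaor,Bogdanov}. Two obstacles arise here. First, a finite table has finite resolution, whereas attacks can be arbitrarily small. We therefore rescale the residual in each iteration, as in iterative refinement. Second, tabulating all attacks would put $\os$ in the exponent, and so would the dictionaries with mismatches of~\cite{Cole}. Approximate nearest neighbor search among $M$ words uses space $M^{O(1/\varepsilon^2)}$ for accuracy $1+\varepsilon$~\cite{IM,KOR}, and separating $\os$ errors from $\os+1$ requires $\varepsilon<1/\os$. We construct instead a table of size $(pM)^{O(1)}$ that decodes \emph{any} code with $M$ words of length $p$, up to half its minimum distance, in time $\poly(p,\log M)$.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:table} constructs the decoding table, and Section~\ref{sec:smt} uses it to generate certificates and prove the main theorem. Section~\ref{sec:lower} establishes the lower bounds, and Section~\ref{sec:conclusion} concludes.

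\section{The Secure State Reconstruction Problem}
\label{sec:problem}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $\ell_1$ and Euclidean norms. Distances and Lipschitz constants in real spaces refer to $\|\cdot\|$. A vector $Y\in\R^{p\tau}$ consists of blocks $Y_1,\ldots,Y_p\in\R^\tau$, one per sensor. For $\I\subseteq\{1,\ldots,p\}$, the vector $Y_\I$ collects the blocks in $\I$, and $\overline{\I}$ is the complement of $\I$. The map $\clip_{\mathcal B}$ is the coordinatewise projection onto a box $\mathcal B$; it never increases the distance to a point of $\mathcal B$. An \emph{operation} is an arithmetic operation or comparison on real numbers, or a memory access. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ are absolute.

\subsection{Dynamics and Attack Model}

The plant has state in $\R^n$, known input in $\R^m$, and $p$ scalar sensors:
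\begin{equation}
x^{(t+1)}=f\big(x^{(t)},u^{(t)}\big),\qquad y^{(t)}=h\big(x^{(t)}\big)+a^{(t)}+w^{(t)} .
\label{eq:system}
\end{equation}
Here $a^{(t)}$ is the attack and $w^{(t)}$ is noise. Consider a window of $\tau$ samples with initial state $x^*$ and inputs $u\in\R^{m(\tau-1)}$, and put $d=n+m(\tau-1)$. Stacking the samples of each sensor gives
\begin{equation}
Y=H_u(x^*)+E+W,\qquad \|W\|\le\epsilon,
\label{eq:Y}
\end{equation}
where $H_u(x)$ is the output predicted by the model from the initial state $x$. The bound $\epsilon$ is known, and $\epsilon=0$ is the setting of~\cite{Source}.

Let $b^*\in\{0,1\}^p$ indicate the sensors with $E_i\neq0$, and let $s=|\supp(b^*)|$. We assume only that $s\le\os$, where $\os$ is known and $1\le\os<p/2$.

\subsection{Sparse Flatness and Regularity}

Following~\cite{Source}, the system is \emph{$2\os$-sparse flat} if every set of $p-2\os$ sensors is a flat output. We use only the part of this property that concerns the state: for each $\I$ with $|\I|\ge p-2\os$, there is a \emph{flat map} $\alpha_\I$ such that\footnote{The definition in~\cite{Source} is written for the last state of the window, but Algorithm~2 there passes the value of $\alpha$ to $H_u$, and so uses it as in~\eqref{eq:flat}. Section~\ref{sec:smt} remains valid if $\alpha_\I$ also depends on $u$, with the same Lipschitz constant for all $u$.}
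\begin{equation}
\alpha_\I\big(H_{u,\I}(x)\big)=x .
\label{eq:flat}
\end{equation}
The pair $(x^*,u)$ is assumed to lie in a known operating region $\K\subset\R^d$.

\begin{definition}[\textbf{$L$-Regular System}]
\label{def:regular}
Let $L\ge1$ be an integer, and let $\K^+$ be the open $1/L$-neighborhood of $\K$. A $2\os$-sparse flat system is \emph{$L$-regular} on $\K$ if:
\begin{enumerate}[(i)]
\item $\K\subseteq[-L,L]^d$;
\item on $\K^+$, the map $(x,u)\mapsto H_u(x)$ is bounded by $L$, is $L$-Lipschitz, and has an $L$-Lipschitz Jacobian $\nabla_xH_u(x)$;
\item each $\alpha_\I$ is $L$-Lipschitz on $\R^{\tau|\I|}$, and \eqref{eq:flat} holds on $\K^+$.
\end{enumerate}
\end{definition}

Smooth flat systems are regular on compact sets. Precisely, suppose that $\K$ is compact, that $H$ is $C^2$ and satisfies~\eqref{eq:flat} near $\K$, and that each $\alpha_\I$ is $C^1$ near the image of $\K$. After each $\alpha_\I$ is multiplied by a smooth cutoff equal to one near that image, Definition~\ref{def:regular} holds for all large $L$.

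Regularity implies that, for $(x,u),(x',u)\in\K^+$ and $|\I|\ge p-2\os$,
\begin{equation}
\|H_u(x)-H_u(x')\|\le L\|x-x'\|\le L^2\|H_{u,\I}(x)-H_{u,\I}(x')\| .
\label{eq:bilip}
\end{equation}
Throughout, we set
\[
\kappa=14\,p\,\tau L^4 .
\]

\subsection{Problem Formulation}

\begin{problem}[\textbf{Secure State Reconstruction with Preprocessing}]
\label{prob}
Given the model, $\K$ and $\os$, construct a finite table and an algorithm with the following property. For every $(x^*,u)\in\K$ and every attack with $s\le\os$, the algorithm computes from the table, $u$ and $Y$ a pair $(x,b)$ that equals $(x^*,b^*)$ whenever $\epsilon=0$.
\end{problem}

This output also solves the problem of~\cite{Source}, which accepts any $b$ with $\supp(b^*)\subseteq\supp(b)$ and $|\supp(b)|\le\os$.

\section{Decoding with a Precomputed Table}
\label{sec:table}

We begin with a finite version of the problem. Let $\C$ be any set of $M$ words of length $p$ over an ordered alphabet. Two words are \emph{near} if they differ in at most $2\os$ positions. Given a query word $z$ that differs from an unknown $c^*\in\C$ in at most $\os$ positions, we seek a short list of words of $\C$, one of which is near $c^*$. If $\C$ has minimum distance at least $2\os+1$, that word is $c^*$ itself.

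The construction combines three known tools: multiplicative weights~\cite{AHK}, the averaging argument behind the Johnson bound~\cite{Johnson}, and a race of exponential clocks that gives a random sample a short description~\cite{LiElGamal}.

\subsection{A Random Search Tree}

We identify words with binary vectors. There is one coordinate for each pair formed by a position and a symbol that occurs there in some word of $\C$, and a word has a one in the coordinates that it matches. There are at most $pM$ coordinates, and each word of $\C$ has exactly $p$ ones. With $r=2\os$,
\begin{equation}
\|z-c^*\|_1\le r,\qquad \|c-c'\|_1\ge 2r+2\quad\text{if $c,c'\in\C$ are not near.}
\label{eq:dist}
\end{equation}
For binary vectors, $\|c-c'\|_1=\|c-c'\|_2^2$.

Each node of the tree carries a probability distribution $\mu$ on $\C$ and a list of words, and each edge has a length. The root carries the uniform distribution. A child defined by conditioning on an event of probability zero is omitted.

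A node is \emph{crowded} if, for some $c\in\C$, the words near $c$ have total probability at least $1/(r+1)$. Its list consists of one such $c$. Its only child carries $\mu$ conditioned on not being near $c$, and the edge has length $1/(r+1)$.

Every other node is \emph{spread}. At a spread node we define
\[
q_j=\mu\{c:c_j=1\},\qquad \delta_j=\min\{q_j,1-q_j\},\qquad \sigma=\sum_j\delta_j^2,\qquad
\bar q_j=\begin{cases}0,&q_j<3/8,\\ 1,&q_j>5/8,\\ 1/2,&\text{otherwise.}\end{cases}
\]
A point mass is crowded, so $\sigma>0$. Since $\sum_jq_j=p$, we also have $\sigma\le p/2$. The list of the node is a maximal subset of $\{c\in\C:\|c-\bar q\|_2^2\le r\}$ in which no two words are near. The node has two kinds of children.
\begin{itemize}
\item The \emph{shrink child} carries $\mu$ conditioned on $\|c-\bar q\|_1\le r+\sigma/2$. Its edge has length $1$.
\item A \emph{vote} is a pair $(j,\beta)$ with $\beta\in\{0,1\}$, $\beta\ne\bar q_j$ and $\theta:=\mu\{c:c_j=\beta\}>0$. Put $\ell=1+\ln(1/\theta)$. The child of this vote is obtained by multiplying the probabilities of the words with $c_j=\beta$ by $e^{\ell/16}$ and normalizing. The vote has a \emph{clock}, an exponential random variable of rate $|\beta-\bar q_j|/(\sigma\ell)$. The length of its edge is $\ell$ plus its clock.
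\end{itemize}
All clocks in the tree are independent, and nothing else is random.

A query $z$ defines a \emph{walk} from the root. At a crowded node, it moves to the child. At a spread node with $\|z-\bar q\|_1<\sigma/2$, it moves to the shrink child. At any other spread node, it follows the vote with the smallest clock among the votes of the form $(j,z_j)$. It stops if the required child does not exist.

\begin{proposition}
\label{prop:size}
Every list has at most $r+1$ words. For $\Lambda>0$, the expected number of nodes within distance $\Lambda$ of the root is at most $((r+1)\Lambda+1)e^{2\Lambda}$.
\end{proposition}

\begin{proof}
If $c^1,\ldots,c^k$ is the list of a spread node, then by~\eqref{eq:dist}
\[
k(k-1)(r+1)\le\sum_{i<i'}\|c^i-c^{i'}\|_2^2\le k\sum_i\|c^i-\bar q\|_2^2\le k^2r ,
\]
which gives $k\le r+1$.

Next we claim that, at every node, the sum of $e^{-2\,\mathrm{length}}$ over the outgoing edges has expectation at most one. This is clear at a crowded node. If $X$ is exponential of rate $\lambda$, then $\Ex e^{-2X}=\lambda/(\lambda+2)\le\lambda/2$. As $\ell\ge1$, a vote $(j,\beta)$ therefore contributes at most
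\[
\frac{e^{-2}}{2\sigma}\,|\beta-\bar q_j|\,\theta^2 .
\]
Fix $j$ and sum $|\beta-\bar q_j|\theta^2$ over $\beta$. The result is $\delta_j^2$ if $\bar q_j\in\{0,1\}$. Otherwise it is $\frac12(q_j^2+(1-q_j)^2)\le 17/64<2\delta_j^2$. Hence all votes together contribute at most $e^{-2}$. The shrink child contributes at most $e^{-2}$, and the claim follows.

By independence and induction, the sum of $e^{-2\,\mathrm{distance}}$ over the nodes of any given depth has expectation at most one. Each depth thus has at most $e^{2\Lambda}$ nodes within distance $\Lambda$, in expectation. All edges have length at least $1/(r+1)$, so such nodes have depth at most $(r+1)\Lambda$.
\end{proof}

\begin{lemma}
\label{lem:walk}
Let $z$ differ from $c^*\in\C$ in at most $\os$ positions, and call a node \emph{good} if its list contains a word near $c^*$. The walk of $z$ reaches a good node almost surely, and the expected distance from the root to the first such node is at most $768\ln M+\log_2p$.
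\end{lemma}

\begin{proof}
Stop the walk at its first good node. The \emph{gain} of a step is the increase of $\ln\mu(c^*)$. Consider a node that is not good and has $\mu(c^*)>0$. We show that the walk continues to a node with $\mu(c^*)>0$, and we compare the gain of the step with its length.

\emph{Crowded nodes.} The word $c^*$ is not near the listed word, so it survives the conditioning. The gain is at least $-\ln(1-\frac1{r+1})\ge\frac1{r+1}$, which is the length of the edge.

\emph{An inequality for spread nodes.} Put $\Delta_j=|z_j-\bar q_j|\in\{0,\frac12,1\}$ and $A=\sum_j\Delta_j$. Let $\chi_j=1$ if $c^*_j=z_j$, and $\chi_j=0$ otherwise. Checking the three values of $\Delta_j$ gives
\[
(c^*_j-\bar q_j)^2-(c^*_j-z_j)^2=2\Delta_j\big(\chi_j-1+\Delta_j/2\big).
\]
The list is maximal and the node is not good, so $\|c^*-\bar q\|_2^2>r\ge\|c^*-z\|_2^2$. Therefore
\begin{equation}
\sum_j\Delta_j\big(\chi_j-1+\Delta_j/2\big)>0 .
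\label{eq:margin}
\end{equation}
In particular, some $j$ has $\Delta_j>0$ and $\chi_j=1$. For this $j$ the pair $(j,z_j)$ is a vote, and $A\ge1/2$.

\emph{Shrink steps ($A<\sigma/2$).} Here $\|c^*-\bar q\|_1\le r+A<r+\sigma/2$, so $c^*$ survives and the gain is nonnegative. Let primes refer to any spread node reached after this step. Its distribution $\mu'$ is supported on words with $\|c-\bar q\|_1\le r+\sigma/2$, whence
\[
\sum_j\delta'_j\le\Ex_{\mu'}\|c-\bar q\|_1\le r+\sigma/2 .
\]
Two independent samples $c,\hat c$ from $\mu'$ are near with probability less than $1/(r+1)$. By~\eqref{eq:dist},
\[
2\sum_j\delta'_j(1-\delta'_j)=\Ex\|c-\hat c\|_1\ge(2r+2)\frac{r}{r+1}=2r .
\]
The two inequalities give $\sigma'\le\sigma/2$. A shrink step requires $\sigma>2A\ge1$, and $\sigma\le p/2$ always. Hence the stopped walk takes fewer than $\log_2p$ shrink steps.

\emph{Vote steps ($A\ge\sigma/2$).} Let $\mathcal J$ be the nonempty set of $j$ for which $(j,z_j)$ is a vote, with parameters $\theta_j$, $\ell_j$ and rate $\lambda_j=\Delta_j/(\sigma\ell_j)$. Put $\lambda=\sum_{j\in\mathcal J}\lambda_j$. The clocks of this node are independent of the path leading to it. Thus $j$ is selected with probability $\lambda_j/\lambda$, and the smallest clock has mean $1/\lambda$. It follows that
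\begin{equation}
\Ex[\mathrm{length}]\le\frac{A/\sigma+1}{\lambda}\le\frac{3A}{\sigma\lambda}.
\label{eq:length}
\end{equation}
If $j$ is selected, the inequalities $\ln(1+y)\le y$ and $e^y-1\le ye^y$ show that the gain is
\[
\frac{\ell_j\chi_j}{16}-\ln\!\big(1+\theta_j(e^{\ell_j/16}-1)\big)\ \ge\ \frac{\ell_j}{16}\Big(\chi_j-e^{1/16}\theta_j^{15/16}\Big).
\]
If $\Delta_j=1$, then $\theta_j<3/8$ and $e^{1/16}\theta_j^{15/16}<0.425<7/16$. If $\Delta_j=1/2$, then $\theta_j\le5/8$ and $e^{1/16}\theta_j^{15/16}<0.686<11/16$. In both cases this quantity is at most $1-\Delta_j/2-1/16$, so
\[
\Ex[\mathrm{gain}]\ge\frac1{16\sigma\lambda}\sum_{j\in\mathcal J}\Delta_j\Big(\chi_j-1+\frac{\Delta_j}2+\frac1{16}\Big).
\]
For $j\notin\mathcal J$ we have $\Delta_j=0$ or $\chi_j=0$, because $\mu(c^*)>0$. The corresponding summand is nonpositive, so the bound remains true when the sum runs over all $j$. By~\eqref{eq:margin} and~\eqref{eq:length},
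\[
\Ex[\mathrm{gain}]\ge\frac{A}{256\,\sigma\lambda}\ge\frac{\Ex[\mathrm{length}]}{768}.
\]

\emph{Conclusion.} The total gain of the first $k$ steps never exceeds $\ln M$, and it takes finitely many values. Taking expectations, the steps among the first $k$ that are not shrink steps have expected total length at most $768\ln M$. Letting $k\to\infty$ and adding the shrink steps gives the stated bound on the expected length of the stopped walk. Edge lengths are bounded below, so this walk is almost surely finite, and it can end only at a good node.
\end{proof}

We can now remove the randomness.

\begin{theorem}
\label{th:decode}
For every set $\C$ of $M$ words of length $p$, there are a table of $(pM)^{O(1)}$ bits and symbols and a deterministic routine with the following property. On any query $z$, the routine uses $\poly(p,\log M)$ operations and comparisons of symbols, and returns a list of words of $\C$. Every $c^*\in\C$ that differs from $z$ in at most $\os$ positions is near a word of this list.
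\end{theorem}

\begin{proof}
Let $\Lambda=2(768\ln M+\log_2p)$, so that $e^{2\Lambda}\le M^{3072}p^6$. Draw $\lceil(p+1)\log_2(M+1)\rceil+2$ independent trees, and keep in each the nodes within distance $\Lambda$ of the root. The routine follows the walk of $z$ through the retained part of every tree, and returns all the lists that it meets.

By Lemma~\ref{lem:walk} and Markov's inequality, each tree serves a given pair $(z,c^*)$ with probability at least $1/2$. As binary vectors, there are at most $(M+1)^{p+1}$ such pairs. So, with probability at least $3/4$, every pair is served by some tree. Also with probability at least $3/4$, the number of retained nodes is at most four times its expectation, which is $(pM)^{O(1)}$ by Proposition~\ref{prop:size}. Fix an outcome with both properties.

Each retained node stores its list and pointers to its retained children. A spread node also stores the ranks of all its clocks, the nonzero entries of $\bar q$, and the integer $\lceil\sigma\rceil$. This integer decides whether $2\|z-\bar q\|_1<\sigma$, since the left side is an integer. The query is converted to a sparse binary vector by binary search among the symbols at each position. The vector $\bar q$ has at most two nonzero entries per position, so $z-\bar q$ has at most $3p$ nonzero entries, and a step compares at most $3p$ ranks. Each walk has at most $(r+1)\Lambda$ steps and each list has at most $r+1$ words, which gives the time bound.
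\end{proof}

\subsection{Real-Valued Measurements}

The next definition is a variant of the Lipschitz redundancy of~\cite{Kim23}. We pass from real vectors to words by the shifted-grid technique~\cite{HochbaumMaass}.

\begin{definition}[\textbf{$L$-Redundant Map}]
A map $G:\mathcal V\to\R^{p\tau}$ on a nonempty set $\mathcal V\subseteq[-2L,2L]^n$ is \emph{$L$-redundant} if it is bounded by $2L^2$ and, for all $v,v'\in\mathcal V$ and $|\I|\ge p-2\os$,
\begin{equation}
\|G(v)-G(v')\|\le L\|v-v'\|\le L^2\|G_\I(v)-G_\I(v')\| .
\label{eq:red}
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:locate}
Let $G$ be $L$-redundant and let $\eta\in\{\kappa^{-2},\kappa^{-4}\}$. There are a set $\mathcal N\subseteq\mathcal V$ of at most $\kappa^{5n}$ points, a table of $\kappa^{O(n)}$ bits, and a deterministic routine \textsc{Locate} that uses $\poly(p,\tau,n,\log L)$ operations, with the following property. Suppose that the query $Z\in\R^{p\tau}$ satisfies $\|Z_i-G_i(v^*)\|\le\eta$ for some $v^*\in\mathcal V$ and all but at most $\os$ indices $i$. Then \textsc{Locate} returns the label of a point $v\in\mathcal N$ and rational vectors $\tilde v$, $g$ such that
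\[
\|v-v^*\|\le\kappa\eta,\qquad\|\tilde v-v^*\|\le\kappa\eta,\qquad\|g-G(v^*)\|\le\kappa\eta .
\]
\end{lemma}

\begin{proof}
Partition $\R^n$ into half-open cubes of side $\eta/L$, and let $\mathcal N$ contain one point of $\mathcal V$ from each cube that meets $\mathcal V$. Then $|\mathcal N|\le(4L^2/\eta+1)^n\le\kappa^{5n}$. For $v\in\mathcal N$, store the vectors $\tilde v$ and $g(v)$ obtained by rounding the entries of $v$ and $G(v)$ to multiples of $\eta$.

Let $P=p\tau+1$. For $k=0,\ldots,P-1$, define the entrywise quantizer
\[
Q_k(y)=\Big\lfloor\frac{y-3k\eta}{3P\eta}\Big\rfloor .
\]
It turns a vector of $\R^{p\tau}$ into a word of length $p$ over $\mathbb Z^\tau$. For each $k$, store the table of Theorem~\ref{th:decode} for $\{Q_k(g(v)):v\in\mathcal N\}$, and attach to each word one point that produces it. The total size is $\kappa^{O(n)}$ bits.

\textsc{Locate} first clips the entries of $Z$ to $[-2L^2,2L^2]$, which preserves the hypothesis. It computes each $Q_k(Z)$ by bisection and queries the $k$th table. The \emph{score} of a listed point $v$ is the $(\os+1)$th largest of the numbers $\|Z_i-g_i(v)\|$. The routine returns a listed point $v$ of least score, with $\tilde v$ and $g=g(v)$. The time bound follows from Theorem~\ref{th:decode}.

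Let $S$ be the set of exceptional indices, and let $v^\circ\in\mathcal N$ lie in the cube of $v^*$. Then $\|G(v^\circ)-G(v^*)\|\le\eta$, so $\|Z_i-g_i(v^\circ)\|\le3\eta$ for $i\notin S$. A half-open interval of length $3\eta$ contains only one multiple of $3\eta$, so two numbers at distance at most $3\eta$ are separated by at most one quantizer. Since $P>p\tau$, there is a $k$ for which $Q_k(Z)$ and $Q_k(g(v^\circ))$ agree outside $S$.

For this $k$, some listed point $v'$ has a word near that of $v^\circ$. On a set $\I$ of at least $p-2\os$ blocks, we then have $\|G_\I(v')-G_\I(v^\circ)\|\le(3P+2)\eta$. By~\eqref{eq:red}, for $i\notin S$,
\[
\|Z_i-g_i(v')\|\le3\eta+L^2(3P+2)\eta\le11p\tau L^2\eta .
\]
This bounds the score of $v'$, and hence the score of the returned point $v$. Therefore $\|G_i(v)-G_i(v^*)\|\le13p\tau L^2\eta$ for all but at most $2\os$ indices. By~\eqref{eq:red}, both $\|v-v^*\|$ and $\|G(v)-G(v^*)\|$ are at most $13p\tau L^4\eta$. Rounding adds at most $\eta$.
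\end{proof}

\section{Secure State Reconstruction Using Single-Sensor Certificates}
\label{sec:smt}

Throughout this section, the system is $2\os$-sparse flat and $L$-regular on $\K$, and we assume $(x^*,u)\in\K$, $s\le\os$ and $\epsilon\le\kappa^{-4}/2$.

\subsection{Overall Architecture}

We precompute two levels of tables. Partition $\R^{m(\tau-1)}$ into half-open cubes of side $\kappa^{-5}$. For a cube $U$ with corner $\bar u$, let
\[
\mathcal V_U=\{x:(x,u')\in\K\text{ for some }u'\in U\}.
\]
At most $\kappa^{6m(\tau-1)}$ of these sets are nonempty. For $x\in\mathcal V_U$ we have $(x,\bar u)\in\K^+$, so $H_{\bar u}$ is $L$-redundant on each nonempty $\mathcal V_U$ by~\eqref{eq:bilip}. The \emph{coarse table} of $U$ is the table of Lemma~\ref{lem:locate} for this map, with $\eta=\kappa^{-4}$.

For each point $\bar x$ in the set $\mathcal N$ of a coarse table, let $J=\nabla_xH_{\bar u}(\bar x)$. Applying~\eqref{eq:bilip} to $\bar x$ and $\bar x+\gamma v$, dividing by $\gamma$ and letting $\gamma\downarrow0$ shows that $v\mapsto Jv$ is $L$-redundant on $[-2L,2L]^n$. The \emph{fine table} of $(U,\bar x)$ is the table of Lemma~\ref{lem:locate} for this map, with $\eta=\kappa^{-2}$. All the tables together occupy $\kappa^{O(d)}$ bits.

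Algorithm~\ref{alg} keeps the alternation between consistency checks and certificates of~\cite{Source}. Every certificate has the form $b_i=1$, so the SAT solver reduces to recording them.

\begin{algorithm}[ht]
\caption{Reconstruction with single-sensor certificates}
\label{alg}
\begin{algorithmic}[1]
\STATE $U:=$ the cube containing $u$;
\STATE $(\bar x,\tilde x,\cdot):=\textsc{Locate}(Y)$ in the coarse table of $U$;
\STATE $\mathcal B:=\{x:\|x-\tilde x\|\le\kappa^{-3}\}$;\quad $b:=0$;
\LOOP
\STATE $\I:=\overline{\supp(b)}$;\quad $x:=\clip_{\mathcal B}\big(\alpha_\I(Y_\I)\big)$;\quad $\rho:=\|Y_\I-H_{u,\I}(x)\|$; \label{line:check}
\IF{$\rho\le2\kappa^2\epsilon$}
\STATE \textbf{return} $(x,b)$;
\ENDIF
\STATE $Z:=(Y-H_u(x))/\rho$;
\STATE $(\cdot,\cdot,g):=\textsc{Locate}(Z)$ in the fine table of $(U,\bar x)$;
\STATE choose $i\in\I$ maximizing $\|Z_i-g_i\|$, and set $b_i:=1$; \label{line:cert}
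\ENDLOOP
\end{algorithmic}
\end{algorithm}

From now on, $J$ is the matrix of the pair $(U,\bar x)$ selected by the algorithm. The coarse table confines the state to a box on which the model is almost linear.

\begin{proposition}
\label{prop:box}
The box $\mathcal B$ contains $x^*$. Every $x\in\mathcal B$ satisfies $(x,u)\in\K^+$ and $\|\nabla_xH_u(x)-J\|\le3L\kappa^{-3}$.
\end{proposition}

\begin{proof}
We have $x^*\in\mathcal V_U$, and every attack-free sensor satisfies $\|Y_i-H_{\bar u,i}(x^*)\|\le L\kappa^{-5}+\epsilon\le\kappa^{-4}$. By Lemma~\ref{lem:locate}, both $\bar x$ and $\tilde x$ are within $\kappa^{-3}$ of $x^*$. Hence $x^*\in\mathcal B$. Moreover, every $x\in\mathcal B$ is within $2\kappa^{-3}<1/L$ of $x^*$ and within $3\kappa^{-3}$ of $\bar x$. Since $\|u-\bar u\|\le\kappa^{-5}$, the remaining claims follow from Definition~\ref{def:regular}.
\end{proof}

\subsection{Satisfiability Checking}

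The residual $\rho$ bounds the estimation error from above and the remaining attack from below. It is therefore the scale at which to look for the next attacked sensor.

\begin{proposition}
\label{prop:check}
If $\supp(b)\subseteq\supp(b^*)$, then the quantities in line~\ref{line:check} satisfy
\[
\|x-x^*\|\le L(\rho+\epsilon),\qquad\rho\le2L^2\big(\|E_\I\|+\epsilon\big).
\]
\end{proposition}

\begin{proof}
There are at least $p-\os$ attack-free sensors, and all of them belong to $\I$. On these sensors, $H_u(x)$ and $H_u(x^*)$ differ by at most $\rho+\epsilon$. The first inequality thus follows from~\eqref{eq:bilip}, which applies by Proposition~\ref{prop:box}.

Since $x^*\in\mathcal B$,
\[
\|x-x^*\|\le\big\|\alpha_\I(Y_\I)-\alpha_\I(H_{u,\I}(x^*))\big\|\le L\big(\|E_\I\|+\epsilon\big).
\]
The second inequality now follows from $\rho\le\|E_\I\|+\epsilon+L\|x-x^*\|$.
\end{proof}

\subsection{Generating Single-Sensor UNSAT Certificates}

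The sensor with the largest residual need not be attacked, because an error in $x$ affects every residual. The fine table estimates this effect, and line~\ref{line:cert} subtracts it.

\begin{lemma}
\label{lem:cert}
If $\supp(b)\subseteq\supp(b^*)$ and $\rho>2\kappa^2\epsilon$, then the sensor chosen in line~\ref{line:cert} is attacked.
\end{lemma}

\begin{proof}
We have $\rho>0$ and $\epsilon/\rho\le\kappa^{-2}/2$. Put $v^*=(x^*-x)/\rho$. Proposition~\ref{prop:check} gives $\|v^*\|\le2L$. The segment from $x$ to $x^*$ lies in $\mathcal B$. Integrating the Jacobian along it and using Proposition~\ref{prop:box}, we obtain
\[
\Big\|\frac{H_u(x^*)-H_u(x)}{\rho}-Jv^*\Big\|\le6L^2\kappa^{-3}\le\frac{\kappa^{-2}}2 .
\]
Together with~\eqref{eq:Y}, this yields $\|Z-Jv^*-E/\rho\|\le\kappa^{-2}$. At most $\os$ blocks of $E$ are nonzero, so Lemma~\ref{lem:locate} applies to the fine table and gives $\|g-Jv^*\|\le1/\kappa$. Therefore
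\begin{equation}
\|Z-g-E/\rho\|\le2/\kappa .
\label{eq:attack}
\end{equation}
In particular, every attack-free sensor has $\|Z_i-g_i\|\le2/\kappa$. On the other hand, Proposition~\ref{prop:check} and $\kappa\ge14L^2$ give
\[
\frac{\|E_\I\|}{\rho}\ge\frac1{2L^2}-\frac\epsilon\rho\ge\frac6\kappa .
\]
By~\eqref{eq:attack}, some $i\in\I$ has $\|Z_i-g_i\|\ge4/\kappa$. Every maximizer is thus attacked.
\end{proof}

The main result follows.

\begin{theorem}
\label{th:main}
Let system~\eqref{eq:system} be $2\os$-sparse flat and $L$-regular on $\K$. There is a table of $(p\tau L)^{O(d)}$ bits, depending only on the model, $\K$, $\os$ and $L$, for which the following holds. Let $(x^*,u)\in\K$, let $s\le\os$ sensors be attacked arbitrarily, and let $0\le\epsilon\le\kappa^{-4}/2$. Then Algorithm~\ref{alg} stops after at most $s+1$ iterations and returns $(x,b)$ with
\[
\|x-x^*\|\le\kappa^3\epsilon\qquad\text{and}\qquad\supp(b)\subseteq\supp(b^*).
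\]
If $\epsilon=0$, then $x=x^*$ and $b=b^*$, so Problem~\ref{prob} is solved. The algorithm is deterministic. It evaluates one flat map and one value of $H_u$ per iteration, and uses $\poly(p,\tau,d,\log L)$ further operations in total.
\end{theorem}

\begin{proof}
The inclusion $\supp(b)\subseteq\supp(b^*)$ holds initially. By Lemma~\ref{lem:cert}, every iteration that does not return preserves it and adds a new sensor to $\supp(b)$. After $s$ such iterations we have $E_\I=0$. Proposition~\ref{prop:check} then gives $\rho\le2L^2\epsilon\le2\kappa^2\epsilon$, and the algorithm returns.

Whenever it returns, Proposition~\ref{prop:check} gives $\|x-x^*\|\le L(2\kappa^2+1)\epsilon\le\kappa^3\epsilon$. If $\epsilon=0$, then $x=x^*$ and $\|E_\I\|=\rho=0$. No attacked sensor remains in $\I$, so $b=b^*$.

The tables occupy $\kappa^{O(d)}=(p\tau L)^{O(d)}$ bits. The cube $U$ is found by bisection, and \textsc{Locate} is called at most $s+1\le p$ times, which gives the operation count.
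\end{proof}

\section{Case Study: Lower Bounds for Integrators}
\label{sec:lower}

We now show that both costs in Theorem~\ref{th:main} are already forced by the plant $f(x,u)=x+u$ with nonlinear sensors. We take $\epsilon=0$, $m=n$ and $\tau=2$, so that $d=2n$ and $H_{u,i}(x)=(h_i(x),h_i(x+u))$. In the examples, any $p-2\os$ sensors determine the state from one sample, and hence the input from two samples. The systems are therefore $2\os$-sparse flat.

\subsection{Access Model}

\begin{definition}[\textbf{$(B,T)$-Procedure}]
Let $\mathcal F$ be a family of systems, each given with its flat maps, that share the parameters $n,m,p,\tau,\os,L$ and $\K$. A \emph{$(B,T)$-procedure} for $\mathcal F$ is a deterministic algorithm that receives $u$, $Y$ and a string of $B$ bits, which may depend arbitrarily on the system but on nothing else. It makes at most $T$ calls of two kinds. A \emph{simulation} returns $H_{u'}(x')$ and its Jacobian at a chosen point $(x',u')$. An \emph{inversion} returns the value of a chosen $\alpha_\I$ at a chosen point. All other computation is free. The procedure must output $x^*$ for every system in $\mathcal F$, every $(x^*,u)\in\K$ and every attack on at most $\os$ sensors.
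\end{definition}

The algorithm of~\cite{Source} accesses the model in this way, with $B=0$. Algorithm~\ref{alg} does so with $B=(p\tau L)^{O(d)}$ and $T=2\os+2$. We may assume that a procedure outputs some point after at most $T$ calls even when it is given a wrong string.

\subsection{Number of Iterations}

\begin{theorem}
\label{th:iter}
For all $p>2\os$, there is a family $\mathcal F$ of smooth, $2\os$-sparse flat, $4$-regular systems with the following property. For all $B$, $T$ and $0\le s\le\os$, every $(B,T)$-procedure for $\mathcal F$ makes at least $s+1$ inversions on some instance with at most $s$ attacked sensors.
\end{theorem}

\begin{proof}
Let $n=1$ and $\K=[0,1]^2$. The family consists of the systems with smooth sensors such that $h_i-\mathrm{id}$ and its first two derivatives have supremum norm less than $1/2$. The map $\alpha_\I$ applies $h_i^{-1}$ to the first sample of sensor $i=\min\I$. These systems are $4$-regular.

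By diagonalization, we build one system that defeats all $2^B$ strings. Start with $h_i=\mathrm{id}$ and an empty set $F$ of \emph{frozen} points, and treat the strings in turn. For the current string, choose $x^*\in(0,1)\setminus F$ and set $S=\emptyset$. Run the procedure on $u=0$ and $Y_i=(y_i,y_i)$, where $y_i=h_i(x^*)$. The data $Y$ stay fixed during the run, and we maintain the invariant
\[
x^*\in(0,1)\setminus F,\qquad h_i(x^*)=y_i\quad\text{for }i\notin S .
\]

A \emph{move} replaces $x^*$ by $\varphi(x^*)$, and $h_i$ by $h_i\circ\varphi^{-1}$ for all $i\notin S$. Here $\varphi-\mathrm{id}$ is a small multiple of a smooth function that is nonzero at $x^*$ and has compact support in $(0,1)\setminus F$. A small enough move keeps the system in $\mathcal F$, preserves the invariant, and changes nothing near the frozen points. It can be chosen so that the new $x^*$ avoids any given finite set. We respond to the procedure as follows.
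\begin{itemize}
\item On a simulation at $(x',u')$, move so that $x^*\notin\{x',x'+u'\}$. Answer with the resulting system, and freeze $x'$ and $x'+u'$.
\item On one of the first $s$ inversions, let $x'$ be the current value of the requested map $\alpha_\I$. Add $\min\I$ to $S$, and then move so that $x^*\ne x'$, which leaves this value unchanged. Answer $x'$ and freeze it.
\item On an $(s+1)$th inversion, freeze $x^*$ and end the run.
\item On an output $x'$, move so that $x^*\ne x'$, freeze $x^*$ and end the run.
\end{itemize}

Only finitely many moves occur. Every answer remains correct for the final system, because it is determined by $h$ near frozen points. Likewise, the data of each run are produced in the final system by the frozen state $x^*$ and an attack on a subset of $S$, where $|S|\le s$. Now consider the string assigned to the final system. Its run cannot have ended with an output, since that output would be wrong. It therefore made $s+1$ inversions.
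\end{proof}

\subsection{Size of the Table}

The next proof uses the multi-instance method for lower bounds with advice; see, for example,~\cite{Chung}.

\begin{theorem}
\label{th:memory}
Let $k\ge2$ and $p_0:=p-(2n+1)(2\os+1)\ge2\os$. There is a family of $2\os$-sparse flat, $L$-regular systems, with $L=O(n^2k)$, for which every $(B,T)$-procedure satisfies
\[
T>\frac14\binom{p_0}{\os}\Big/\binom{2\os}{\os}\qquad\text{or}\qquad(B+1)(2T+1)>\frac{k^n}{5}.
\]
\end{theorem}

\begin{proof}
\emph{The family.} Let $V=\{1,\ldots,k\}^n$ and $\K=[0,k]^{2n}$. A system is specified by a permutation $\pi$ of $V$ and by sets $S_\nu\subseteq\{1,\ldots,p_0\}$ of size $\os$, one for each $\nu\in V$. We call $\pi(v)$ the \emph{name} of $v$. Let $\psi:\R^n\to[0,1]$ be a product of $n$ copies of a fixed smooth bump, with $\psi(x)=1$ for $\|x\|\le1/4$ and $\psi(x)=0$ for $\|x\|\ge1/2$. Writing $v$ for a point of $V$ nearest to $x$, define the smooth maps
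\begin{align*}
h^1(x)&=\psi(2(x-v)), & h^2(x)&=x-h^1(x)\,v,\\
h^3(x)&=\psi(x-v)\,\pi(v), & h^4(x)&=\psi(x-v)\,\mathbf 1_{S_{\pi(v)}}\in\R^{p_0},
\end{align*}
where $\mathbf 1_S$ is the indicator vector of $S$. Each of the $2n+1$ components of $h^1,h^2,h^3$ is measured by $2\os+1$ sensors, and each component of $h^4$ by one sensor.

For $|\I|\ge p-2\os$, read first samples $y^1,y^2,y^3$ from the lowest-numbered copies in $\I$. Let $y^4_\I$ collect the first samples of the sensors of $h^4$ in $\I$. Define
\begin{equation}
\alpha_\I=y^2+\clip_{[0,1]}(y^1)\sum_{\nu\in V}\pi^{-1}(\nu)\,
\max\Big\{0,\,1-2\big\|(y^3,y^4_\I)-\big(\nu,(\mathbf 1_{S_\nu})_\I\big)\big\|\Big\}.
\label{eq:alpha}
\end{equation}
Only the term with $\|y^3-\nu\|<1/2$, if there is one, can be nonzero. We say that the inversion \emph{concerns} this name. On attack-free data with $h^1(x)=0$, formula~\eqref{eq:alpha} returns $h^2(x)=x$. If instead $h^1(x)>0$, then $\psi(x-v)=1$, the sum equals $v$, and the formula again returns $x$. The maps $\alpha_\I$ are $O(k)$-Lipschitz, and $H$ and its Jacobian are $O(n^2k)$-Lipschitz. All these systems are thus $L$-regular for a common $L=O(n^2k)$.

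For each name $\nu$, consider the state $\pi^{-1}(\nu)$, the input $u=0$, and the attack that sets to zero the sensors of $h^4$ indexed by $S_\nu$. The resulting data $Y^\nu$ have $(y^1,y^2,y^3,y^4)=(1,0,\nu,0)$ in both samples, whatever the system.

\emph{A random system.} Suppose that both inequalities of the theorem fail. Draw $\pi$ and the sets $S_\nu$ independently and uniformly, and fix a string of $B$ bits. To \emph{expose} a name $\nu$ is to reveal $\pi^{-1}(\nu)$ and $S_\nu$. A simulation at $(x',u')$ \emph{touches} a point of $V$ nearest to $x'$ and one nearest to $x'+u'$, and can be answered by exposing their names. An inversion can be answered by exposing the name that it concerns. The output touches a point of $V$ nearest to it.

We play $B+1$ rounds. Each round takes the first unexposed name $\nu$ and runs the procedure on $Y^\nu$. Afterwards, $\nu$ and the names involved in the calls remain exposed, and they determine whether the round succeeded. A round exposes at most $2T+1$ names, so at least
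\[
k^n-(B+1)(2T+1)\ge4(2T+1)
\]
names are always unexposed. Given the previous rounds, the unexposed part of $\pi$ and the unexposed sets are still independent and uniform.

\emph{One round.} Consider an auxiliary run in which every inversion concerning $\nu$ is answered by $y^2$, all other calls are answered correctly, and the run is halted as soon as it touches $\pi^{-1}(\nu)$. This run does not depend on $S_\nu$. Until it is halted, $\pi^{-1}(\nu)$ is conditionally uniform among the points with unexposed names. The run touches at most $2T+1$ points, so it touches $\pi^{-1}(\nu)$ with probability at most $1/4$.

By~\eqref{eq:alpha}, the answer $y^2$ is correct unless $\|y^4_\I-(\mathbf 1_{S_\nu})_\I\|<1/2$. This condition determines $\mathbf 1_{S_\nu}$ outside at most $2\os$ positions, so at most $\binom{2\os}{\os}$ of the $\binom{p_0}{\os}$ possible sets satisfy it. By independence and the assumed bound on $T$, the auxiliary run receives a wrong answer with probability at most $1/4$.

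If neither event occurs, the true run coincides with the auxiliary one, and its output is wrong. Each round therefore succeeds with conditional probability at most $1/2$.

\emph{Conclusion.} A fixed string is correct for all the data $Y^\nu$ with probability at most $2^{-B-1}$. There are $2^B$ strings, so some system has no correct string, a contradiction.
\end{proof}

We note two consequences. First, take $\os=n$ and $p=k=2(2n+1)^2$. Then $L=O(n^4)$, and the ratio of binomial coefficients is at least $(p_0/2\os)^{\os}\ge(2n)^n$. For large $n$, a procedure with polynomially many calls therefore needs $B\ge k^n/\poly(n)=(p\tau L)^{\Omega(d)}$ bits. This matches Theorem~\ref{th:main} up to the constant in the exponent.

Second, take $n=1$ and $p\ge8\os+3$, and let $k$ grow. No table whose size depends only on $p$, $\os$, $\tau$ and $d$ can then bring the worst-case number of calls down to $\frac14\binom{p-6\os-3}{\os}/\binom{2\os}{\os}$. In this access model, some quantitative assumption such as Definition~\ref{def:regular} is thus needed in addition to sparse flatness.

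\section{Conclusions}
\label{sec:conclusion}

For $2\os$-sparse flat systems that are $L$-regular on a bounded region, a precomputed table reduces the number of iterations from the bound $\binom{p}{p-2\os+1}$ of~\cite{Source} to $s+1$, with polynomial online work besides the evaluations of the model. The same table gives exact reconstruction without noise, and an error proportional to the noise bound when that bound is small. For deterministic black-box procedures, the number of iterations is optimal in the worst case, and the table size $(p\tau L)^{O(d)}$ is optimal up to the constant in the exponent. Whether this constant can be made small enough for plants such as the quadrotor of~\cite{Source} remains open.

\end{document}
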